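\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\ts}{\tilde{s}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\EVaR}{EVaR}
\DeclareMathOperator{\ERM}{ERM}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Re-planning in Risk-averse Total-reward MDPs with EVaR}
\author{Claude}
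\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total-reward MDPs with the Entropic Value at Risk (EVaR) objective have stationary optimal policies, but the optimal policy depends on the initial state. We ask what is guaranteed to an agent that solves the problem anew in every state it visits. For non-negative costs, we answer this question for every law-invariant, positively homogeneous monetary risk measure. Either no moment of the cost is controlled, or the cost distributions that re-planning can produce fill an $L^p$ ball whose radius is the optimal value. For EVaR at level $\alpha$, the exponent is exactly $p=1+\log(1/\alpha)$. In contrast, CVaR controls only the mean, and VaR controls no moment. As a result, re-planning with EVaR inflates the promised quantile by a factor smaller than $e$, and by at most $(1+1/k)^k$ if the agent re-plans $k$ times. With CVaR, the worst-case factor is $1/\alpha$. These constants are sharp and do not depend on the size or horizon of the MDP. We also treat costs of both signs, and show that the loss of exponential tail bounds is unavoidable for any stationary policy that must serve all initial states.
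\end{abstract}

\section{Introduction}

Static risk measures are attractive objectives for Markov decision processes (MDPs) because their optimal value is an interpretable promise. If the Value at Risk (VaR), Conditional Value at Risk (CVaR), or Entropic Value at Risk (EVaR) of the total cost at level $\alpha$ equals $V$, then the cost exceeds $V$ with probability at most $\alpha$. Among the three, EVaR is the simplest to deploy. \citet{su2024} show that, under the total reward criterion (TRC) in a transient MDP, it has a stationary optimal policy, which can be computed by a reduction to the Entropic Risk Measure (ERM).

Stationarity means less here than it does in a risk-neutral MDP. The reduction selects an ERM risk level that depends on the initial state, so a policy that is optimal from one state need not be optimal from the next. In this paper, we study an agent that \emph{re-plans}: in each state, it computes an optimal policy from that state and executes only the first action. Such an agent may follow none of the policies it computes. What remains of the original promise?

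The question matters for two reasons. First, solvers are often used in exactly this way. A receding-horizon controller re-plans, and so does an agent that acts greedily with respect to the optimal risk of each action. Second, re-planning defines a single stationary policy that is tied to no initial state. It is thus the natural candidate for a policy that performs well from all states at once.

Our main contribution is an exact answer for non-negative costs. To each law-invariant, positively homogeneous monetary risk measure $\rho$ we associate an exponent $p$: the largest power of $\rho$ that is concave in the cost distribution. Under re-planning, the $L^p$ norm of the total cost is at most the optimal value $V$. Nothing more can be guaranteed, because \emph{every} finitely supported distribution with $L^p$ norm below $V$ arises in some MDP with optimal value at most $V$ (Theorem~\ref{thm:main}). We then show that the exponent of EVaR is $1+\log(1/\alpha)$ (Theorem~\ref{thm:evar}).

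Three further results concern EVaR. An agent that re-plans at most $k$ times inflates the promised quantile by at most $(1+1/k)^k$ (Theorem~\ref{thm:k}). With costs of both signs, the guarantee on the mean survives, and stronger guarantees hold in terms of a lower bound on the cost or the largest risk premium (Theorem~\ref{thm:mixed}). Finally, no stationary policy need be within any constant factor of the optimal EVaR from all states, and for $\alpha\le 1/e$ the tail exponent of re-planning is optimal among stationary policies up to a universal factor (Theorem~\ref{thm:stationary} and Corollary~\ref{cor:no-uniform}).

\begin{table}
\centering
\begin{tabular}{lccc}
\toprule
& & \multicolumn{2}{c}{Worst-case $\VaR_\alpha$ of the cost}\\
\cmidrule(rl){3-4}
Objective & Exponent $p$ & Committed & Re-planning\\
\midrule
$\E$ & $1$ & $1/\alpha$ & $1/\alpha$\\
\midrule
$\EVaR_\alpha$ & $1+\log(1/\alpha)$ & $1$ & $\alpha^{-1/p}<e$\\
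$\CVaR_\alpha$ & $1$ & $1$ & $1/\alpha$\\
$\VaR_\alpha$ & $-\infty$ & $1$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Exact suprema over transient MDPs with non-negative costs and optimal value at most $1$. A committed agent follows its initial optimal policy to the end.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} compares the common objectives. Under commitment, VaR, CVaR, and EVaR all keep the same promise about the quantile. Under re-planning, VaR loses it entirely, CVaR offers only what the expectation offers, and EVaR keeps it up to a universal constant.

We are unaware of earlier sharp guarantees for re-planning with these risk measures. The agent we study is the naive planner of \citet{strotz1955}. The closest idea is due to \citet{green1987}, who offers an agent new lotteries as uncertainty resolves and relates immunity from dominated outcomes to quasi-convexity of its preferences. Our lower bounds use sequences of such offers, and we determine the whole set of outcomes that they can produce. \citet{rudloff2014} define the gap between planned and implemented CVaR policies and evaluate it in a portfolio problem. \citet{ebert2015} and \citet{kleinberg2014} exhibit extreme behavior of naive agents under prospect theory and present bias, respectively.

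We also borrow several tools. The static comparison of EVaR with $L^p$ norms, through the concavity of $(\log w)^p$, is due to \citet{ahmadi2017}. We show that it survives any number of re-plannings and that its exponent then becomes exact. A related effect appears in \citet{maenhout2004}, where an entropy penalty scaled by the value function acts as added relative risk aversion. Our exponent is an analogue of the least concave utility of \citet{debreu1976}, and our stopping rule uses barycenters in the manner of \citet{azema1979}.

\textbf{Notation.} Random variables carry a tilde. We write $\mathcal{L}$ for the set of finitely supported distributions on $\Real_+=[0,\infty)$, and apply law-invariant functions to random variables and distributions interchangeably. For $\tx\ge0$ and $q\neq0$, let $\|\tx\|_q=\E[\tx^q]^{1/q}$. The essential supremum and infimum are $\|\tx\|_\infty$ and $\|\tx\|_{-\infty}$. Throughout, $\alpha\in(0,1)$ and
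\[
\ell:=\log(1/\alpha).
\]

\section{Background on risk-averse MDPs and re-planning}
\label{sec:background}

\paragraph{Markov Decision Processes}
An MDP has a finite set of states $\states$, a cost-free absorbing sink $\bot\notin\states$, finitely many actions in each state, transition probabilities $P(s,a,s')$, and costs $c(s,a,s')$. Costs are negated rewards, and we use them because our bounds are norms. The cost of the first $t$ steps is $\tx_t$, and the total cost is $\tx=\lim_{t\to\infty}\tx_t$. Superscripts $\pi,s$ indicate the policy and the initial state. \emph{Costs are non-negative unless stated otherwise.}

\begin{assumption}\label{asm:transient}
The MDP is transient: under every policy, the sink is reached with probability one.
\end{assumption}

In a finite MDP, it suffices to check this condition for stationary deterministic policies. We say that an action \emph{pays} $\nu\in\mathcal{L}$ if it incurs a cost drawn from $\nu$ and then terminates. This is implemented with one auxiliary state for each atom of $\nu$.

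\paragraph{Monetary risk measures}
A \emph{homogeneous risk measure} is a real-valued, law-invariant function $\rho$ of finitely supported costs that is monotone and satisfies
\[
\rho[a\tx+b]=a\rho[\tx]+b,\qquad a>0,\ b\in\Real .
\]
We assume neither convexity nor continuity in the probabilities. Examples include all law-invariant coherent risk measures and
\[
\VaR_\alpha[\tx]=\min\{u\mid \P[\tx>u]\le\alpha\},\qquad
\CVaR_\alpha[\tx]=\frac1\alpha\int_0^\alpha\VaR_\eta[\tx]\,d\eta .
\]
Our main example is EVaR \citep{ahmadi2012}, defined for any cost by
\[
\ERM_\beta[\tx]=\beta^{-1}\log\E[e^{\beta\tx}],\qquad
\EVaR_\alpha[\tx]=\inf_{\beta>0}\ \ERM_\beta[\tx]+\ell/\beta .
\]
By Jensen's inequality, $\ERM_\beta[\tx]$ is non-decreasing in $\beta$ and is at least $\E[\tx]$.

\paragraph{Re-planning}
A \emph{plan} is a deterministic history-dependent policy. The optimal TRC value of a state is
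\begin{equation}\label{eq:value}
V(s):=\inf_{\pi}\lim_{t\to\infty}\rho^{\pi,s}[\tx_t],\qquad V(\bot):=0,
\end{equation}
where the infimum is over plans and the limit exists by monotonicity. We consider MDPs in which each $V(s)$ is finite and attained by some plan $\pi^s$. A \emph{re-planning policy} is the stationary policy
\[
d(s):=\text{the first action of }\pi^s,
\]
for any choice of the optimal plans. Since $\rho[\tx+b]=\rho[\tx]+b$, it does not matter whether the agent counts past costs when it re-plans.

Optimal plans exist in every acyclic MDP. For EVaR, they exist in every transient MDP. This is essentially Corollary~4.3 of \citet{su2024}; we include a proof because that result assumes an initial distribution with full support.

\begin{proposition}\label{prop:exist}
For costs of any sign and each $s\in\states$, the infimum of $\EVaR^{\pi,s}_\alpha[\tx]$ over randomized history-dependent policies is finite and attained by a stationary deterministic policy. For non-negative costs, $\EVaR_\alpha^{\pi,s}[\tx]=\lim_{t\to\infty}\EVaR_\alpha^{\pi,s}[\tx_t]$ for every $\pi$.
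\end{proposition}

\paragraph{Time inconsistency}
It is well known that static risk objectives are time-inconsistent \citep{boda2006}. Most work removes the inconsistency, either by changing the risk measure along the trajectory \citep{pflug2016,shapiro2026} or by approximating it with a nested one \citep{iancu2015}. We leave the objective unchanged and bound the consequences. \citet{benyamine2026} characterize when one stationary policy is exactly optimal from all initial states under epistemic uncertainty. We consider the risk of the random total cost in a known model, and approximate guarantees.

\section{Analyzing Re-planning for General Risk Measures}
\label{sec:general}

This section shows that one number determines which cost distributions re-planning can produce. The proofs are in Appendix~\ref{app:general}.

\subsection{Concavity Exponent}

For $q\ge1$, call $\rho$ \emph{$q$-concave} if $\nu\mapsto\rho(\nu)^q$ is concave on $\mathcal{L}$ with respect to mixtures of distributions. The \emph{exponent} of $\rho$ is
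\[
p(\rho):=\sup\{q\ge1\mid \rho\text{ is $q$-concave}\}\ \in\ \{-\infty\}\cup[1,\infty],
\]
with $\sup\emptyset=-\infty$. Concavity is preserved by taking roots and pointwise limits, so $\rho$ is $q$-concave for every finite $q\in[1,p(\rho)]$. The exponent is easy to compute for distortion risk measures.

\begin{proposition}\label{prop:distortion}
Suppose that $\rho[\tx]=\int_0^\infty g(\P[\tx>u])\,du$ on $\mathcal{L}$, where $g$ is non-decreasing, $g(0)=0$, and $g(1)=1$. Then $\rho$ is $q$-concave if and only if $g^q$ is concave. In particular,
\[
p(\E)=p(\CVaR_\alpha)=1,\qquad p(\VaR_\alpha)=-\infty .
\]
\end{proposition}

\subsection{Attainable Cost Distributions}

Call $\nu\in\mathcal{L}$ \emph{attainable} if there is an acyclic MDP with at most two actions per state, a unique re-planning policy, and a state $s_0$ with $V(s_0)\le1$ from which that policy's total cost has distribution $\nu$. The next theorem is our main result.

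\begin{theorem}\label{thm:main}
Let $\rho$ be a homogeneous risk measure and let $p=p(\rho)$.
\begin{enumerate}
\item[(i)] If $p\ge1$, then every re-planning policy satisfies $\|\tx\|_p\le V(s)$ from every initial state $s$.
\item[(ii)] Every $\nu\in\mathcal{L}$ with $\|\nu\|_p<1$ is attainable.
\end{enumerate}
\end{theorem}

When $p=-\infty$, part (ii) says that every distribution in $\mathcal{L}$ with some mass below $1$ is attainable. The cost can then be arbitrarily large with probability arbitrarily close to one.

\begin{corollary}\label{cor:quantile}
Suppose that $1\le p<\infty$ and $\eta\in(0,1)$. Over all MDPs and initial states with $V(s)\le1$, the suprema of $\VaR_\eta[\tx]$ and $\CVaR_\eta[\tx]$ under re-planning both equal $\eta^{-1/p}$.
\end{corollary}

We now sketch the proof of Theorem~\ref{thm:main}. At time $t$, the agent's assessment of its total cost is
\begin{equation}\label{eq:m}
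\tm_t:=\tx_t+V(\ts_t).
\end{equation}
Observing a transition does not increase $\tm_t^p$ in expectation, by concavity, and switching to a better plan can only decrease it. Thus $\tm_t^p$ is a supermartingale, which gives (i).

For (ii), we build a tree in which each state has an exit that looks good from its parent but is rejected once the state is reached. Call a random variable $\ty$, with values $y_1,y_2>0$ and probabilities $\lambda_1,\lambda_2>0$, an \emph{admissible revision} if some $\nu_1,\nu_2\in\mathcal{L}$ satisfy
\begin{equation}\label{eq:admissible}
\rho(\lambda_1\nu_1+\lambda_2\nu_2)\le1,\qquad \rho(\nu_1)>y_1,\qquad \rho(\nu_2)>y_2 .
\end{equation}
With scaled copies of $\nu_1$ and $\nu_2$ as exits, the agent can be led along a multiplicative random walk with steps $\ty$. The key fact is that any failure of $q$-concavity yields arbitrarily \emph{small} steps.

\begin{lemma}\label{lem:small}
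For each real $q>p(\rho)$ with $q\ne0$ and each $\kappa>1$, there is an admissible revision with values in $[1/\kappa,\kappa]$ and $\|\ty\|_q>1$.
\end{lemma}

Small steps let us stop the walk at prescribed levels with negligible overshoot, and so reach any distribution inside the $L^p$ ball. This is why no feature of $\rho$ other than $p(\rho)$ appears in the theorem.

Part (i) also holds for discounted costs whenever optimal plans exist. The proof is the same, with $\tm_t=\tx_t+\gamma^tV(\ts_t)$ for the discount factor $\gamma$. The re-planning policy is stationary in that case too, although optimal discounted EVaR policies generally are not \citep{hau2023}.

\section{Analyzing Re-planning for EVaR}
\label{sec:evar}

This section computes the exponent of EVaR, derives sharper guarantees in two variants of the problem, and compares re-planning with other stationary policies. We then describe an algorithm. Throughout, $\rho=\EVaR_\alpha$. The proofs are in Appendix~\ref{app:evar}.

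\subsection{Re-planning in Every State}

\begin{theorem}\label{thm:evar}
The exponent of $\EVaR_\alpha$ is $1+\ell=1+\log(1/\alpha)$.
\end{theorem}

\begin{corollary}\label{cor:evar}
Every re-planning policy satisfies, from every state $s$ and for every $t>1$,
\[
\|\tx\|_{1+\ell}\le V(s),\qquad
\P[\tx>tV(s)]\le t^{-(1+\ell)},\qquad
\CVaR_\alpha[\tx]\le e^{\ell/(1+\ell)}\,V(s).
\]
None of these bounds can be lowered for any $\alpha$ or $t$.
\end{corollary}

For example, the cost exceeds $e\cdot V(s)$ with probability at most $\alpha/e$. The inequality $p\ge1+\ell$ follows from part (a) of the next lemma, which limits how much new information can change EVaR.

\begin{lemma}\label{lem:revise}
Let $\tx\ge0$ satisfy $v:=\EVaR_\alpha[\tx]<\infty$. Let $\ty=\EVaR_\alpha[\tx\mid\mathcal{F}]$ be the EVaR of the conditional distribution given a countable partition $\mathcal{F}$. Then:
\begin{enumerate}
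\item[(a)] $\|\ty\|_{1+\ell}\le v$;
\item[(b)] $\E[\exp(\ell(\ty/v-1))]\le1$ if $v>0$;
\item[(c)] $\P[\tx>tv]\le\alpha^t$ for all $t\ge1$.
\end{enumerate}
\end{lemma}

Part (c) is the guarantee of a committed agent. Re-planning therefore replaces the exponential bound $\alpha^t$ with the polynomial bound $t^{-(1+\ell)}$.

To show that $p\le1+\ell$, we use the rare loss
\begin{equation}\label{eq:rare}
\tilde\zeta_N:=\begin{cases}N&\text{with probability }e^{-N}/N,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
For large $N$, this loss is negligible when $\beta\le1$ and prohibitive when $\beta>1$. Adding it to the exits lets us control which ERM level the agent uses.

\subsection{Re-planning a Limited Number of Times}

Suppose now that the agent adopts an optimal plan at time $0$ and again at stopping times $\tilde\tau_1\le\dots\le\tilde\tau_k$. At all other times, it follows its latest plan. The stopping times may depend on the history in any way.

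\begin{theorem}\label{thm:k}
An agent that re-plans at most $k\ge1$ times satisfies
\[
\VaR_\alpha[\tx]\ \le\ \Bigl(1+\frac1k\Bigr)^{k}\,V(s).
\]
For each $k$, no smaller constant is valid for all $\alpha\in(0,1)$.
\end{theorem}

The constant comes from compounding. By Lemma~\ref{lem:revise}(b), one re-planning raises the agent's assessment by a factor $1+y$ with probability at most $\alpha^y$. The worst case divides the total probability $\alpha$ among $k$ equal revisions with $y=1/k$.

\subsection{Costs of Both Signs}

In this subsection, costs are arbitrary and $V(s)=\min_\pi\EVaR_\alpha^{\pi,s}[\tx]$, as in Proposition~\ref{prop:exist}. The largest risk premium of the optimal plans is
\[
G:=\max_{s\in\states}\bigl(V(s)-\E^{\pi^s,s}[\tx]\bigr).
\]

\begin{theorem}\label{thm:mixed}
With costs of any sign, the following hold for every re-planning policy and initial state $s$.
\begin{enumerate}
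\item[(i)] $\E[\tx]\le V(s)$ and $\EVaR_\alpha[\tx]\le V(s)+G$.
\item[(ii)] If $\tx\ge b$ almost surely under every plan from $s$, then $\|\tx-b\|_{1+\ell}\le V(s)-b$.
\end{enumerate}
Conversely, every finitely supported distribution on $\Real$ with mean less than $v$ is the cost distribution of the re-planning policy in some acyclic MDP with $V(s_0)\le v$.
\end{theorem}

The converse shows that a guarantee beyond the mean must involve some quantity other than $V(s)$, such as $G$ or $b$.

\subsection{Comparison with Other Stationary Policies}

One might hope that a better stationary policy keeps an exponential tail bound from all states. The next theorem rules this out, even if the policy only has to be approximately optimal in the weak sense that
\begin{equation}\label{eq:mean}
\E^{\pi,s}[\tx]\le K\cdot V(s),\qquad\forall s\in\states .
\end{equation}

\begin{theorem}\label{thm:stationary}
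Let $K\ge1$.
\begin{enumerate}
\item[(i)] In every MDP, re-planning with $\EVaR_{\alpha^K}$ satisfies~\eqref{eq:mean} and $\P^s[\tx>tV(s)]\le(K/t)^{1+K\ell}$ for all $s\in\states$ and $t>0$.
\item[(ii)] For each $n\ge1$, there is an acyclic MDP with states $0,\dots,n$ and $V(0)>0$ in which every stationary randomized policy that satisfies~\eqref{eq:mean} has
\[
\P^{\pi,0}[\tx\ge tV(0)]\ \ge\ t^{-7K(1+\ell)}\qquad\text{for } t=e^n .
\]
\end{enumerate}
\end{theorem}

For $\alpha\le1/e$, the best tail exponent that stationary policies satisfying~\eqref{eq:mean} can guarantee across all MDPs is therefore $\Theta(K\log(1/\alpha))$.

\begin{corollary}\label{cor:no-uniform}
For each $\alpha$ and $K\ge1$, there is an MDP in which no stationary randomized policy satisfies $\EVaR_\alpha^{\pi,s}[\tx]\le K\cdot V(s)$ for all $s\in\states$.
\end{corollary}

\subsection{Algorithms}

The algorithm of \citet{su2024} solves one ERM problem for each $\beta$ in a finite grid $\mathcal{B}$ and keeps the best $\beta$ for the initial distribution. Algorithm~\ref{alg:replan} instead keeps the best $\beta$ for each state. The same ERM solutions serve all states, so no computation is needed at run time.

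\begin{algorithm}
\KwData{A finite grid $\mathcal{B}\subset(0,\infty)$; for each $\beta\in\mathcal{B}$, a stationary deterministic policy $d_\beta$ and its values $v_\beta(s)=\ERM_\beta^{d_\beta,s}[\tx]\in[0,\infty]$}
\KwResult{A stationary policy $d$ and bounds $V_{\mathcal{B}}$}
\For{$s\in\states$}{
Choose $\beta\in\mathcal{B}$ that minimizes $v_\beta(s)+\ell/\beta$\;
$V_{\mathcal{B}}(s)\gets v_\beta(s)+\ell/\beta$ and $d(s)\gets d_\beta(s)$\;}
\caption{EVaR re-planning on a grid}
\label{alg:replan}
\end{algorithm}

\begin{proposition}\label{prop:algo}
If $V_{\mathcal{B}}$ is finite, then the policy computed by Algorithm~\ref{alg:replan} satisfies $\|\tx\|_{1+\ell}\le V_{\mathcal{B}}(s)$ from every state $s$.
\end{proposition}

In particular, if $V_{\mathcal{B}}\le V+\delta$, then the bounds of Corollary~\ref{cor:evar} hold with $V(s)+\delta$ in place of $V(s)$. The discretization error does not accumulate over time.

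\section{Numerical Illustration}

This section illustrates the results with closed-form calculations. Table~\ref{tab:numbers} evaluates Corollary~\ref{cor:quantile} at common risk levels.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Risk level $\alpha$ & $0.1$ & $0.05$ & $0.01$ & $0.001$\\
\midrule
Exponent of EVaR & $3.30$ & $4.00$ & $5.61$ & $7.91$\\
Re-planning with EVaR & $2.01$ & $2.12$ & $2.27$ & $2.40$\\
Re-planning with CVaR & $10$ & $20$ & $100$ & $1000$\\
\bottomrule
\end{tabular}
\caption{The last two rows give the worst-case $\CVaR_\alpha$ of the cost when the optimal value is at most $1$.}
\label{tab:numbers}
\end{table}

Each row measures an agent against its own optimal value, and the optimal EVaR can be much larger than the optimal CVaR. The gap nevertheless occurs within a single MDP. Take a nearly worst-case MDP for CVaR and add an action that pays $1+\epsilon$ at $s_0$. The CVaR agent ignores this action and incurs a CVaR close to $1/\alpha$. The EVaR agent has $V(s_0)\le1+\epsilon$, so its CVaR is below $e(1+\epsilon)$.

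The usual remedies for time inconsistency have no comparable guarantee. Consider a chain of $n$ states. In each one, the agent either buys insurance for $1$ or suffers an independent copy of the loss $(1+\epsilon)\tilde\zeta_N/\ell$, and then moves on. For large $N$, Lemma~\ref{lem:rare} shows that one such loss has EVaR above $1$. By backward induction, an agent that minimizes nested EVaR insures everywhere and pays $n$ with certainty. So does a consistent planner \citep{strotz1955}, who minimizes EVaR in each state given its own later choices. On the other hand, taking $\beta=\ell/(1+\epsilon)$ shows that never insuring has EVaR at most $(1+\epsilon)(1+n/(N\ell))$. For large $N$, the re-planning agent therefore has $\|\tx\|_{1+\ell}\le1+2\epsilon$.

\section{Conclusion and Future Work}

We determine what re-planning guarantees for every homogeneous risk measure. The guarantee, when there is one, is a bound on a single moment of the cost. For EVaR, the order of this moment grows with risk aversion just fast enough to preserve the promised quantile up to the factor $e$.

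We do not determine the best constant in the tail exponent of Theorem~\ref{thm:stationary}. Other open directions are bounds that improve for small MDPs and risk measures that are not positively homogeneous.

\appendix

\section{Proofs of Section~\ref{sec:background}}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Fix $\beta>0$. Let $w(s)=\inf_\pi\E^{\pi,s}[e^{\beta\tx}]\in[0,\infty]$, with the infimum over all policies, and let $w(\bot)=1$. Conditioning on the first transition gives
\[
w(s)\ \ge\ \min_a\sum_{s'}P(s,a,s')\,e^{\beta c(s,a,s')}\,w(s'),
\]
where $0\cdot\infty=0$. Let $d_\beta(s)$ attain the minimum. Iterating the inequality,
\[
w(s)\ \ge\ \E^{d_\beta,s}\bigl[e^{\beta\tx_t}w(\ts_t)\bigr]\ \ge\ \E^{d_\beta,s}\bigl[e^{\beta\tx}\,\mathbf{1}\{\ts_t=\bot\}\bigr].
\]
Letting $t\to\infty$ shows that $d_\beta$ minimizes $\ERM_\beta$ from every state. The infima over $\beta$ and $\pi$ commute, so the optimal EVaR is a minimum over the finitely many stationary deterministic policies. It is finite because their termination times have geometric tails.

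For the second claim, let $L=\lim_t\EVaR_\alpha[\tx_t]$. Monotonicity gives $L\le\EVaR_\alpha[\tx]$, so assume that $L<\infty$. Choose $\beta_t$ with $\ERM_{\beta_t}[\tx_t]+\ell/\beta_t\to L$. The ERM terms are non-negative, so a subsequence of $\beta_t$ converges to some $\beta^\star\in(0,\infty]$. For each $\beta<\beta^\star$, monotonicity in $\beta$ and monotone convergence give $\ERM_\beta[\tx]+\ell/\beta^\star\le L$. Hence $\EVaR_\alpha[\tx]\le L+\ell/\beta-\ell/\beta^\star$, and we let $\beta\uparrow\beta^\star$.
\end{proof}

\section{Proofs of Section~\ref{sec:general}}
\label{app:general}

\subsection{Proof of Proposition~\ref{prop:distortion}}

\begin{proof}
A Bernoulli cost with mean $\lambda$ has risk $g(\lambda)$, so the concavity of $g^q$ is necessary. Conversely, for costs supported on $0=u_0<\dots<u_n$,
\[
\rho[\tx]^q=\Bigl(\sum_{i<n}(u_{i+1}-u_i)\,w_i^{1/q}\Bigr)^q,\qquad w_i:=g(\P[\tx>u_i])^q .
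\]
The right-hand side is a multiple of a weighted power mean of order $1/q\le1$, so it is concave and non-decreasing in $(w_i)$. If $g^q$ is concave, then each $w_i$ is concave in the distribution, and so is $\rho^q$.

The expectation and $\CVaR_\alpha$ have $g(u)=u$ and $g(u)=\min\{u/\alpha,1\}$. These functions are concave, and their powers $q>1$ are strictly convex near $0$. For $\VaR_\alpha$, the function $g(u)=\mathbf{1}\{u>\alpha\}$ equals all its powers and is not concave.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}

\begin{proof}
It suffices to find $\nu_1,\nu_2\in\mathcal{L}$ and weights $\lambda_1,\lambda_2$ such that $m:=\rho(\lambda_1\nu_1+\lambda_2\nu_2)>0$ and
\begin{equation}\label{eq:ratios}
r_i:=\rho(\nu_i)/m\in(1/\kappa,\kappa),\qquad (\lambda_1r_1^q+\lambda_2r_2^q)^{1/q}>1 .
\end{equation}
We can then scale both distributions by $1/m$ and choose each $y_i$ slightly below $r_i$.

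First, suppose that $p(\rho)=-\infty$. Then $\rho$ is not concave, so some mixture with risk $m_0$ has $\Delta:=\sum_i\lambda_i\rho(\nu_i)-m_0>0$. Adding a constant $M$ to both costs gives $r_i=1+(\rho(\nu_i)-m_0)/(m_0+M)$. As $M\to\infty$, the ratios tend to $1$ and their power mean is $1+\Delta/(m_0+M)+O(M^{-2})$. Thus~\eqref{eq:ratios} holds for large $M$.

Second, suppose that $1\le p(\rho)<q$. There are $\nu,\nu'\in\mathcal{L}$ such that $f(\lambda):=\rho((1-\lambda)\nu+\lambda\nu')$ is concave on $[0,1]$ but $f^q$ is not. Since $f$ is concave, non-negative, and not identically zero, it is positive and continuous on $(0,1)$, with $f(0)\le f(0+)$ and $f(1)\le f(1-)$. If $f^q$ were concave on $(0,1)$, it would therefore be concave on $[0,1]$. So $f^q$ fails to be concave on some compact interval $I\subset(0,1)$.

It follows that there are arbitrarily small $h>0$ and points $\lambda$ with $\lambda\pm h\in I$ such that
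\[
\tfrac12f(\lambda-h)^q+\tfrac12f(\lambda+h)^q>f(\lambda)^q .
\]
Otherwise, the piecewise linear interpolants of $f^q$ on all sufficiently fine uniform grids of $I$ would be concave, and so would their limit $f^q$. Let $\nu_1,\nu_2$ be the mixtures with parameters $\lambda\pm h$, and give them equal weights. On $I$, the function $f$ is uniformly continuous and bounded away from zero, so~\eqref{eq:ratios} holds when $h$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The following lemma turns a stopped random walk into an MDP.

\begin{lemma}\label{lem:tree}
Let $\tv_t=\ty_1\cdots\ty_t$, with $\tv_0=1$, be a product of independent copies of an admissible revision. Let $\tilde\tau$ be a bounded stopping time. Then every $\nu\in\mathcal{L}$ that is stochastically dominated by $\tv_{\tilde\tau}$ is attainable, in an MDP with no decisions after time $\tilde\tau$.
\end{lemma}

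\begin{proof}
Let $\nu_1,\nu_2$ satisfy~\eqref{eq:admissible}. The states are the nodes of the finite binary tree of the walk stopped at $\tilde\tau$. Each node is labeled by the value of the walk, and $s_0$ is the root. By stochastic dominance, we can couple a cost with distribution $\nu$ to the walk so that it is at most $\tv_{\tilde\tau}$. Let $\nu^h$ be the conditional distribution of this cost given the leaf $h$. The actions are as follows.
\begin{itemize}
\item At an internal node, \emph{continue} moves to child $i$ with probability $\lambda_i$ at no cost.
\item At a leaf $h$, \emph{continue} pays $\nu^h$.
\item At child $i$ of a node with label $v$, \emph{exit} pays $\nu_i$ scaled by $v$.
\end{itemize}

At every node with label $v$, some plan that starts with \emph{continue} has risk at most $v$. At a leaf, this holds because $\nu^h$ is supported on $[0,v]$. At an internal node, continuing once and then exiting has risk $v\cdot\rho(\lambda_1\nu_1+\lambda_2\nu_2)\le v$. In particular, $V(s_0)\le1$.

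At child $i$ of a node with label $v$, exiting has risk $v\cdot\rho(\nu_i)$, which exceeds the child's label $v\cdot y_i$. So every optimal plan from every node starts with \emph{continue}. The unique re-planning policy always continues, and its total cost has distribution $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a finite $q\in[1,p]$, a state $s$, and $y\ge0$. Let $a=d(s)$, and let $\pi_{s'}$ be the continuation of $\pi^s$ after the first transition leads to $s'$. The distribution of $y+\tx_{t+1}$ under $\pi^s$ is a mixture over $s'$, so $q$-concavity gives
\[
\bigl(y+\rho^{\pi^s,s}[\tx_{t+1}]\bigr)^q\ \ge\ \sum_{s'}P(s,a,s')\bigl(y+c(s,a,s')+\rho^{\pi_{s'},s'}[\tx_t]\bigr)^q .
\]
Letting $t\to\infty$ and using the definition~\eqref{eq:value},
\begin{equation}\label{eq:one-step}
(y+V(s))^q\ \ge\ \sum_{s'}P(s,a,s')\bigl(y+c(s,a,s')+V(s')\bigr)^q .
\end{equation}
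Hence $\tm_t^q$, defined by~\eqref{eq:m}, is a supermartingale under $d$, and $\E[\tx_t^q]\le\E[\tm_t^q]\le V(s)^q$. Monotone convergence gives $\|\tx\|_q\le V(s)$. Take $q=p$, or let $q\to\infty$ if $p=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $x_1<\dots<x_n$ be the atoms of $\nu$. If $x_n\le1$, then a single action that pays $\nu$ suffices. Otherwise $n\ge2$ and $p<\infty$.

\emph{Step 1: adding slack.} Define $\tz$ by shifting the atoms to $z_j=x_j+\epsilon$ and moving probability $\epsilon$ from the first atom to the last. For a small $\epsilon>0$, we have $\|\tz\|_p<1$ and
\begin{equation}\label{eq:slack}
\P[\tz\ge z_j]>\nu([x_j,\infty)),\qquad j=2,\dots,n .
\end{equation}
Power means are continuous in their order, including at $-\infty$. So there is a real $q>p$ with $q\ne0$ and $\|\tz\|_q<1$. The function $\phi(v)=v^q/q$ is increasing on $(0,\infty)$ for either sign of $q$. Define $b_j$ by
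\[
\phi(b_j)=\E[\phi(\tz)\mid\tz\ge z_j].
\]
Then $b_1<1$, $b_n=z_n$, and $z_j<b_j<b_{j+1}$ for $j<n$.

\emph{Step 2: the stopping rule.} Take $\kappa>1$ with $\kappa z_j<b_j$ for all $j<n$. Let $\tv_t$ be the walk generated by the revision $\ty$ from Lemma~\ref{lem:small}. Since $\|\ty\|_q>1$, we have $\E[\phi(v\ty)]=v^q\,\E[\phi(\ty)]>\phi(v)$, so $\phi(\tv_t)$ is a submartingale.

Run the walk in phases, starting with phase $1$. In phase $j<n$, pass to phase $j+1$ as soon as $\tv_t\ge b_{j+1}$, and stop as soon as $\tv_t\le\kappa z_j$. In phase $n$, stop at once. Each phase ends almost surely because $\log\tv_t$ is a random walk whose steps are not identically zero. Phase $j$ starts at a value of at least $b_j$, and each step multiplies the value by at least $1/\kappa$. Therefore, once phase $j$ has started, the walk stays at or above $z_j$ up to and including the time it stops.

\emph{Step 3: reaching each phase.} Condition on the history at the start of phase $j<n$, and let $\theta$ be the probability of passing to phase $j+1$. If the current value is at least $b_{j+1}$, then $\theta=1$. Otherwise, the walk stays in $[z_j,\kappa b_{j+1}]$ during the phase, and optional stopping gives
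\[
\phi(b_j)\le\theta\,\phi(\kappa b_{j+1})+(1-\theta)\,\phi(\kappa z_j).
\]
In both cases,
\[
\theta\ \ge\ \frac{\phi(b_j)-\phi(\kappa z_j)}{\phi(\kappa b_{j+1})-\phi(\kappa z_j)}
\ \xrightarrow[\kappa\downarrow1]{}\
\frac{\phi(b_j)-\phi(z_j)}{\phi(b_{j+1})-\phi(z_j)}
\ =\ \P[\tz\ge z_{j+1}\mid\tz\ge z_j].
\]
This bound depends on the revision only through $\kappa$. Multiplying over the phases and using~\eqref{eq:slack}, we can fix $\kappa$ so that each phase $j\ge2$ is reached with probability strictly greater than $\nu([x_j,\infty))$.

These finitely many strict inequalities persist if we also stop the walk at a sufficiently large deterministic time. The resulting bounded stopping time satisfies $\tv_{\tilde\tau}\ge x_1$ and $\P[\tv_{\tilde\tau}\ge x_j]\ge\nu([x_j,\infty))$ for all $j$. Thus $\tv_{\tilde\tau}$ stochastically dominates $\nu$, and Lemma~\ref{lem:tree} applies.
\end{proof}

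\subsection{Proof of Corollary~\ref{cor:quantile}}

\begin{proof}
Jensen's inequality gives
\[
\VaR_\eta[\tx]^p\le\CVaR_\eta[\tx]^p\le\frac1\eta\int_0^\eta\VaR_u[\tx]^p\,du\le\frac{\E[\tx^p]}{\eta},
\]
and Theorem~\ref{thm:main}(i) yields the upper bound. For $0<t<\eta^{-1/p}$, choose $\eta'\in(\eta,1)$ with $\eta't^p<1$. The cost that equals $t$ with probability $\eta'$ and $0$ otherwise is attainable, and its $\VaR_\eta$ is $t$.
\end{proof}

\section{Proofs of Section~\ref{sec:evar}}
\label{app:evar}

\subsection{Helper Lemmas}

We use the following identity, valid for $w>1$:
\begin{equation}\label{eq:second}
\frac{d^2}{dw^2}(\log w)^q=\frac{q\,(\log w)^{q-2}}{w^2}\,(q-1-\log w).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:revise}]
Fix $\beta$ with $h:=\ERM_\beta[\tx]+\ell/\beta<\infty$, and let $\tilde h:=\ERM_\beta[\tx\mid\mathcal{F}]+\ell/\beta$. The definitions and $\tx\ge0$ give
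\[
\ty\le\tilde h,\qquad \E[e^{\beta\tilde h}]=e^{\beta h},\qquad \beta\tilde h\ge\ell,\qquad\beta h\ge\ell .
\]
By~\eqref{eq:second}, the function $(\log w)^{1+\ell}$ is concave on $[e^\ell,\infty)$. Jensen's inequality applied to $e^{\beta\tilde h}$ therefore gives
\begin{equation}\label{eq:fixed-beta}
\E[\tilde h^{1+\ell}]\le h^{1+\ell}.
\end{equation}
Since $\ell/(\beta h)\le1$, Jensen's inequality also gives
\[
\E\bigl[e^{\ell(\ty/h-1)}\bigr]\le\E\bigl[e^{\beta(\tilde h-h)}\bigr]^{\ell/(\beta h)}=1 .
\]
For $t\ge1$, Markov's inequality gives
\[
\P[\tx>th]\le e^{-\beta th}\,\E[e^{\beta\tx}]=\alpha\,e^{-(t-1)\beta h}\le\alpha^t .
\]
All three claims follow by choosing a sequence of $\beta$ along which $h\to v$ and applying Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:rare}
The loss in~\eqref{eq:rare} satisfies $\ERM_1[\tilde\zeta_N]\le1/N$ and $\lim_{N\to\infty}\EVaR_\alpha[\tilde\zeta_N]=\ell$.
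\end{lemma}

\begin{proof}
The first claim follows from $\E[e^{\tilde\zeta_N}]\le1+1/N$, and it implies that $\EVaR_\alpha[\tilde\zeta_N]\le\ell+1/N$. Fix $b>1$. For $\beta\le b$, the quantity $\ERM_\beta[\tilde\zeta_N]+\ell/\beta$ is at least $\ell/b$. For $\beta\ge b$, it is at least $\ERM_b[\tilde\zeta_N]\ge N-(N+\log N)/b$, which tends to infinity. Hence $\liminf_N\EVaR_\alpha[\tilde\zeta_N]\ge\ell/b$, and we let $b\downarrow1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:evar} and Corollary~\ref{cor:evar}}

\begin{proof}[Proof of Theorem~\ref{thm:evar}]
Apply Lemma~\ref{lem:revise}(a) to a mixture, with $\mathcal{F}$ revealing the component. This shows that $\EVaR_\alpha$ is $(1+\ell)$-concave.

Now let $q>1+\ell$, and set $a_1=\ell$ and $a_2=q-1$. By~\eqref{eq:second}, the function $(\log w)^q$ is strictly convex on $[e^{a_1},e^{a_2}]$. Therefore,
\[
a^q<\tfrac12a_1^q+\tfrac12a_2^q,\qquad\text{where }a:=\log\bigl(\tfrac12e^{a_1}+\tfrac12e^{a_2}\bigr).
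\]
Let $\nu_i\in\mathcal{L}$ be the distribution of $a_i-\ell+\tilde\zeta_N$. Lemma~\ref{lem:rare} gives $\EVaR_\alpha(\nu_i)\to a_i$. Choosing $\beta=1$ gives
\[
\EVaR_\alpha\bigl(\tfrac12\nu_1+\tfrac12\nu_2\bigr)\le a+\ERM_1[\tilde\zeta_N]\le a+1/N .
\]
So $q$-concavity fails for large $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:evar}]
The bounds follow from Theorem~\ref{thm:main}(i), Markov's inequality, and Corollary~\ref{cor:quantile}, since $\alpha^{-1/(1+\ell)}=e^{\ell/(1+\ell)}$. The first bound is attained by a constant cost, and the third is sharp by Corollary~\ref{cor:quantile}. For the second, let $\eta<t^{-(1+\ell)}$. By Theorem~\ref{thm:main}(ii), a cost that slightly exceeds $t$ with probability $\eta$ and is $0$ otherwise is attainable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:k}}

\begin{proof}
\emph{Upper bound.} Re-planning in the sink has no effect, so we may cap each $\tilde\tau_i$ at the termination time. Let $\tilde\tau_0=0$ and $\tilde u_i:=\tx_{\tilde\tau_i}+V(\ts_{\tilde\tau_i})$.

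Condition on the history at $\tilde\tau_{i-1}$, and consider the total cost that would result if the plan adopted at that time were followed to the end. Its EVaR is $\tilde u_{i-1}$. The agent does follow this plan until $\tilde\tau_i$, and the histories at $\tilde\tau_i$ form a countable partition. Given such a history, the conditional EVaR of this cost is at least $\tilde u_i$, by the optimality of $V$. Lemma~\ref{lem:revise}(a) shows that $\tilde u_{i-1}=0$ forces $\tilde u_i=0$. Also, $\tilde u_k=0$ forces $\tx=0$. This settles the case $V(s)=0$, and otherwise we scale the costs so that $V(s)=1$.

Let $\tilde r_i=\tilde u_i/\tilde u_{i-1}$, with $0/0=1$. By Lemma~\ref{lem:revise}(b), the conditional expectation of $e^{\ell(\tilde r_i-1)}$ given the history at $\tilde\tau_{i-1}$ is at most $1$. Since $\tilde u_k=\prod_i\tilde r_i$, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
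\E\Bigl[\alpha^{\,k-k\tilde u_k^{1/k}}\Bigr]\le\E\Bigl[\exp\Bigl(\ell\sum_{i=1}^k(\tilde r_i-1)\Bigr)\Bigr]\le1 .
\end{equation}
Let $t=(1+1/k)^k$. We claim that every history at $\tilde\tau_k$ with $\tilde u_k=u$ satisfies
\begin{equation}\label{eq:last}
\P[\tx>t\mid\text{history}]\le\alpha^{\,k+1-ku^{1/k}} .
\end{equation}
If $u\ge t$, the right-hand side is at least $1$. If $u=0$, the left-hand side is $0$. Otherwise, Lemma~\ref{lem:revise}(c) bounds the left-hand side by $\alpha^{t/u}$, and
\[
t/u\ \ge\ 1/u\ \ge\ k+1-ku^{1/k}
\]
by AM--GM applied to $1/u$ and $k$ copies of $u^{1/k}$. Taking expectations in~\eqref{eq:last} and using~\eqref{eq:amgm} gives $\P[\tx>t]\le\alpha$.

\emph{Lower bound.} Fix $0<y<y'<1/k$, and let $p=1+\ell$ and $\lambda=e^{-1-py'}$. Let $\nu_1$ and $\nu_2$ be the distributions of $\tilde\zeta_N/p$ and $y'+(1+\tilde\zeta_N)/p$. By Lemma~\ref{lem:rare}, their EVaR values tend to $\ell/p$ and $1+y'$. Choosing $\beta=p$ gives, for $N\ge4$,
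\[
\EVaR_\alpha\bigl((1-\lambda)\nu_1+\lambda\nu_2\bigr)\le\frac{\log(2-\lambda)+1/N+\ell}{p}\le1 .
\]
So the revision that equals $1+y$ with probability $\lambda$ and $\ell/(2p)$ otherwise is admissible. Apply Lemma~\ref{lem:tree} with $\tilde\tau=k$ and with $\nu$ equal to the distribution of $\tv_k$. In the resulting MDP, $V(s_0)\le1$, and an agent that re-plans at times $1,\dots,k$ pays $(1+y)^k$ with probability at least $\lambda^k$.

We have $\lambda^k>\alpha$ whenever $k(1+(1+\ell)y')<\ell$. Since $ky'<1$, this holds for all sufficiently small $\alpha$, and then $\VaR_\alpha[\tx]\ge(1+y)^k$. Finally, let $y\uparrow1/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixed}}

\begin{proof}
For (i), fix $\theta>0$ with $\ell/\theta>G$, and fix a state $s$. Choose $\beta_n$ such that
\[
h_n:=\ERM^{\pi^s,s}_{\beta_n}[\tx]+\ell/\beta_n\to V(s).
\]
Since $\ell/\beta_n\le h_n-\E^{\pi^s,s}[\tx]$, we have $\beta_n\ge\theta$ for large $n$. Under $\pi^s$, let $\tilde h_n=\ERM_{\beta_n}[\tx\mid\ts_1]+\ell/\beta_n$. Then $\tx_1+V(\ts_1)\le\tilde h_n$, so
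\[
\ERM_\theta[\tx_1+V(\ts_1)]\le\ERM_{\beta_n}[\tilde h_n]=h_n\to V(s).
\]
This holds in every state, so $e^{\theta\tm_t}$ is a supermartingale under re-planning. By transience, $\tm_t\to\tx$ almost surely, and Fatou's lemma gives $\ERM_\theta[\tx]\le V(s)$. Hence $\E[\tx]\le V(s)$ and $\EVaR_\alpha[\tx]\le V(s)+\ell/\theta$. Now let $\ell/\theta\downarrow G$.

For (ii), consider the plan that re-plans until time $t$ and then follows $\pi^{\ts_t}$. Under this plan, $\tx-b\ge0$ almost surely, and the conditional EVaR of $\tx-b$ at time $t$ is $\tm_t-b$. In particular, $\tm_t-b\ge0$ for every $t$. The conditional EVaR at time $t+1$ is at least $\tm_{t+1}-b$. By Lemma~\ref{lem:revise}(a), the process $(\tm_t-b)^{1+\ell}$ is a supermartingale under re-planning, and Fatou's lemma gives the claim.

For the converse, let $\tz$ have the given distribution. As $M\to\infty$, we have $\|\tz+M\|_{1+\ell}-M\to\E[\tz]<v$. Fix $M$ with $\tz+M\ge0$ and $\|\tz+M\|_{1+\ell}<v+M$. By Theorems~\ref{thm:main} and~\ref{thm:evar}, the distribution of $(\tz+M)/(v+M)$ is attainable. Scale the costs of that MDP by $v+M$ and prepend a deterministic transition with cost $-M$.
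\end{proof}

\subsection{Proof of Theorem~\ref{thm:stationary} and Corollary~\ref{cor:no-uniform}}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
For (i), non-negative costs satisfy $\ERM_\beta[\tx]+K\ell/\beta\le K(\ERM_\beta[\tx]+\ell/\beta)$. The optimal value at level $\alpha^K$ is therefore at most $K\cdot V(s)$. Corollary~\ref{cor:evar} gives $\|\tx\|_{1+K\ell}\le K\cdot V(s)$, which implies both claims.

For (ii), let $p=1+\ell$ and $\lambda=\exp(-2eKp)$. In state $j$, the action \emph{exit} pays $2Ke^j$. In a state $j<n$, the action \emph{continue} is free and leads to $j+1$ with probability $\lambda$ and to the sink otherwise. In state $n$, it pays $e^n$. There are finitely many plans and each has a positive expected cost, so $V(0)>0$.

We claim that $V(j)\le e^j$, which is clear for $j=n$. For $j<n$, continuing once and then exiting costs $2Ke^{j+1}$ with probability $\lambda$ and nothing otherwise. With $\beta=pe^{-j}$, this cost has $\E[e^{\beta\tx}]=2-\lambda$. Hence $V(j)\le e^j(\log2+\ell)/p\le e^j$.

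Condition~\eqref{eq:mean} now forces a stationary policy to exit with probability at most $1/2$ in every state. From state $0$, such a policy reaches state $n$ with probability at least
\[
(\lambda/2)^n=\exp\bigl(-n(2eKp+\log2)\bigr)\ge\exp(-7Kpn).
\]
It then pays at least $e^n\ge e^nV(0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:no-uniform}]
Suppose that such a policy exists in the MDP of Theorem~\ref{thm:stationary}(ii). It satisfies~\eqref{eq:mean}, because EVaR is at least the mean. When $e^n\ge2K$, the theorem and Lemma~\ref{lem:revise}(c) give
\[
e^{-7K(1+\ell)n}\le\P^{\pi,0}[\tx\ge e^nV(0)]\le\alpha^{e^n/(2K)} .
\]
This is false for large $n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:algo}}

\begin{proof}
Set $V_{\mathcal{B}}(\bot)=v_\beta(\bot)=0$. Fix $y\ge0$ and a state $s$, and let $\beta$ be the level that the algorithm chooses for $s$. Apply~\eqref{eq:fixed-beta} to the cost $y+\tx$ under $d_\beta$, with $\mathcal{F}$ generated by $\ts_1$. Since $d_\beta$ is stationary,
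\[
h=y+V_{\mathcal{B}}(s),\qquad
\tilde h=y+\tx_1+v_\beta(\ts_1)+\ell/\beta\ \ge\ y+\tx_1+V_{\mathcal{B}}(\ts_1).
\]
Thus~\eqref{eq:one-step} holds with $q=1+\ell$ and $V_{\mathcal{B}}$ in place of $V$. The supermartingale argument in the proof of Theorem~\ref{thm:main}(i) completes the proof.
\end{proof}

\end{document}
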